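# Inter- versus Intra-option Contraction in Average-reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time guarantees for average-reward Q-learning with options depend on how fast the inter-option or the intra-option Bellman operator contracts the span seminorm. We determine how the two operators compare. *Either one can be exponentially slower than the other.* There are models with $n$ states and two options in which one operator halves all span distances in $O(n)$ steps and the other needs $e^{\Omega(n)}$ steps. For lazy operators and worst-case rewards, a dimension-free upper bound shows that the gap is never more than exponential. If only the distance to the optimal Q-function has to shrink, the largest gap is quadratic, again in both directions. We also characterise when the lazy operators eventually contract, and we find exact worst-case contraction horizons. Under the usual positivity conditions the horizon is $|\mathcal S|-1$, in place of the earlier bound $|\mathcal S||\mathcal O|$.

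## 1 INTRODUCTION

In Reinforcement Learning (RL), an *option* is a policy that runs for a random number of steps before returning control to the agent (Sutton et al., 1999). Its value can be updated once it finishes, which is *inter-option* learning, or after each step, which is *intra-option* learning. With average rewards, both approaches have the same optimal Q-function (Wan et al., 2021).

**Example 1 (Patrol).** An agent circles a ring of checkpoints and picks a fast or a slow route at each one. The intra-option operator sees the whole distribution of the travel times. The normalised inter-option operator keeps only their means. An agent that can follow a timetable retains information about where it started, and its ability to do so depends on more than the means.

Saha et al. (2026) gave the first finite-time bounds for both approaches. Their rollout length $J$, stepsizes and error bounds are governed by the span contraction factor of the $J$-fold Bellman operator. They treat the two operators separately and state that some $J\le|\mathcal S||\mathcal O|$ works for each. In every entry of their experimental table, the intra-option factor is the smaller one.

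**Our Contributions.** We answer the following question.

> *If one of the two option Bellman operators contracts, must the other, and how much slower can it be?*

1. For lazy operators, both contract for all rewards exactly when the model is unichain (Theorem 3.1).
2. We find the exact worst-case number of steps before contraction begins (Theorem 3.2).
3. Each operator can be exponentially slower than the other, and this order is tight (Theorems 4.1 and 4.2).
4. The times needed to contract towards $Q^*$ differ at most quadratically, and this is also tight (Theorem 5.1).

Appendix A discusses related work.

**Table 1.** Worst cases for $n$ states, $m\ge2$ options and $k=\min\{n,m\}$. The last two rows hold in both directions, for a fixed laziness $\eta<1$.

| Quantity | Saha et al. (2026) | This paper |
|---|---|---|
| Horizon of either operator under positivity | $\le nm$ | $n-1$ |
| Horizon of the lazy intra-option operator | $\le nm$ | $1+kn-k(k+1)/2$ |
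| Contraction time, if the other's is at most $t$ for all rewards | not studied | $e^{\Theta(t)}$ |
| Time to contract towards $Q^*$, if the other's is at most $t$ | not studied | $\Theta(t^2)$ |

## 2 A PRIMER ON OPTION BELLMAN OPERATORS

**MDPs with Options.** Let $n=|\mathcal S|\ge2$ and $m=|\mathcal O|\ge2$. Elements of $\mathcal X=\mathcal S\times\mathcal O$ are called *pairs*. One step of option $o$ at state $s$ has mean reward $r(s,o)\in[0,1]$ and leads to $s'\sim p(\cdot\mid s,o)$. The option then terminates with probability $\beta(s',o)$. Any such model can be implemented by giving each option its own primitive action. Define the continuation and termination matrices
$$C((s,o),(s',o'))=p(s'\mid s,o)(1-\beta(s',o))\mathbb 1\{o'=o\},\qquad B((s,o),s')=p(s'\mid s,o)\beta(s',o).$$

**Assumption 1.** Options terminate almost surely, that is, $C^t\to0$.

We assume this throughout. Put $G=(I-C)^{-1}$. The mean holding time, the option reward and the option kernel are $\ell=G\mathbf 1$, $\hat r=Gr$ and $\hat P=GB$. Write $\lambda=1/\ell$, $\Lambda=\operatorname{diag}(\lambda)$ and $(MQ)(s)=\max_oQ(s,o)$. Fix $\eta\in(0,1]$.

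**I. Inter-option operator.**
$$H_{\rm inter}Q=(I-\eta\Lambda)Q+\eta\Lambda(\hat r+\hat PMQ).$$

**II. Intra-option operator.**
$$H_{\rm intra}Q=(1-\eta)Q+\eta(r+CQ+BMQ).$$

For $\eta=1$ these are the normalised inter-option operator and the intra-option operator of Saha et al. (2026). For $\eta<1$ they are the aperiodicity transforms of those operators. With $F(Q)=CQ+BMQ-Q$, both can be written as
$$HQ=Q+W\big(r+F(Q)\big),\qquad W_{\rm intra}=\eta I,\quad W_{\rm inter}=\eta\Lambda G.\tag{1}$$
The matrix $\Lambda G$ is stochastic and invertible. Hence the two operators have the same fixed points modulo constants.

Both also have the form $HQ=Wr+AQ+DMQ$, where $A,D\ge0$ and $A\mathbf 1+D\mathbf 1=\mathbf 1$. Explicitly,
$$(A,D)_{\rm inter}=(I-\eta\Lambda,\ \eta\Lambda\hat P),\qquad (A,D)_{\rm intra}=((1-\eta)I+\eta C,\ \eta B).$$
Set $a=\eta\max\lambda$ for $H_{\rm inter}$ and $a=\eta$ for $H_{\rm intra}$, so that $A\ge(1-a)I$. We call $H$ *lazy* if $a<1$.

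**Goal.** Let $\mathrm{sp}(Q)=\max Q-\min Q$. We study the *contraction factor*, the *horizon* and the *contraction time*,
$$\gamma_J=\sup_{\mathrm{sp}(Q-Q')>0}\frac{\mathrm{sp}(H^JQ-H^JQ')}{\mathrm{sp}(Q-Q')},\qquad J^*=\min\{J:\gamma_J<1\},\qquad \tau=\min\{J:\gamma_J\le\tfrac12\}.$$
The factors are at most one and submultiplicative, so
$$\tau/2\le\inf_J\frac{J}{1-\gamma_J}\le2\tau.\tag{2}$$
Thus $\tau$ measures the best available trade-off between rollout length and contraction.

## 3 CONTRACTION HORIZONS OF OPTION BELLMAN OPERATORS

Let $\mathrm{Term}(x)$ be the support of $\hat P(x,\cdot)$.

**Definition 1 (Unichain model).** A nonempty set $U\subseteq\mathcal S$ is a *trap* if every $s\in U$ has an option $o$ with $\mathrm{Term}(s,o)\subseteq U$. The model is *unichain* if no two traps are disjoint. Equivalently, every rule $d:\mathcal S\to\mathcal O$ induces an option-level chain with one recurrent class.

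**Remark 1.** Assumptions 2 and 3 of Saha et al. (2026) require one recurrent class for every rule $d:\mathcal X\to\mathcal O$. The rule $d(s,o)=o$ makes each set $\mathcal S\times\{o\}$ closed. So, as written, no model with two options satisfies either assumption. We use rules $d:\mathcal S\to\mathcal O$, which requires a different proof of contraction. For such a rule, the inter-option, intra-option and option-level chains have the same number of recurrent classes (Appendix B).

**Theorem 3.1 (When the operators contract).** *Fix $p$ and $\beta$.*

*(a) For any given reward, a lazy $H_{\rm inter}$ has $J^*<\infty$ if and only if the model is unichain.*

*(b) A lazy $H_{\rm intra}$ has $J^*<\infty$ for all rewards if and only if the model is unichain.*

**Theorem 3.2 (Exact horizons).** *Over unichain models with $n$ states and $m$ options, the largest possible horizon is:*

*(a) $n-1$ for $H_{\rm inter}$, if $\lambda<1$ and $\hat P((s,o),s)>0$ for all pairs;*

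*(b) $n-1$ for $H_{\rm intra}$, if $\beta<1$ and $p(s\mid s,o)>0$ for all pairs;*

*(c) $1+kn-k(k+1)/2$ for $H_{\rm intra}$, where $k=\min\{n,m\}$, if $\eta<1$ and no positivity is assumed.*

Parts (a) and (b) use the positivity conditions of Saha et al. (2026). Part (c) covers deterministic termination, which occurs with reward machines. There the horizon grows with the number of options until it saturates at $\binom n2+1$.

## 4 CONTRACTION TIMES: INTER- VS. INTRA-OPTION

**Theorem 4.1 (Exponential separation).** *For each $\eta\in(0,1]$ there are $c_1,c_2>0$ with the following property. For all large $n$ there are two models, each with two options and at most $n$ states, such that for every reward:*

*(a) in the first, $\tau_{\rm inter}\le c_1n$ and $\tau_{\rm intra}\ge e^{c_2n}$;*

*(b) in the second, $\tau_{\rm intra}\le c_1n$ and $\tau_{\rm inter}\ge e^{c_2n}$.*

*In both models $p>0$ and $0<\beta<1$ everywhere. In particular, they are unichain and meet all the positivity conditions above.*

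Since $\eta<1$ is allowed, the separation is not caused by periodicity. The next result shows that its order is optimal.

**Theorem 4.2 (Exponential comparison).** *Consider a unichain model. Let $H$ be one of the two operators, and suppose it is lazy. Suppose the other has contraction time at most $t\in\mathbb N$ for every reward. Then, for every reward and with $J=40t$,*
$$\gamma_J(H)\le1-\frac{(1-a)^J}{J+2},\qquad\tau(H)\le2J(J+2)(1-a)^{-J}.$$

**Proof sketch.**

1. **Timetables.** On a ring, take the fast option when late and the slow option when early. Two agents that start at opposite points then stay apart for exponentially long, provided that lap times are concentrated.
2. **Two rings.** A few long corridors give concentrated lap times in the intra-option chain only. Many short options with rare long delays give concentrated lap times in the inter-option chain only.
3. **Making the timetable greedy.** The factor $\gamma_J$ depends only on rules that value iteration actually selects. We attach a transient clock whose oscillating values make it select the timetable.
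4. **Upper bound.** If two lazy chains barely overlap at time $J$, their average occupation measures barely overlap either. Both measures are then nearly invariant for one stationary rule. Fast contraction of the other operator rules this out.

The full proofs are in Appendices D and E.

## 5 CONTRACTION TOWARDS THE OPTIMAL Q-FUNCTION

In a unichain model, Theorem 3.1, Banach's theorem and (1) give a common fixed point $Q^*$, unique modulo constants. Define
$$\tau^\circ=\min\{J:\ \mathrm{sp}(H^JQ-Q^*)\le\tfrac12\,\mathrm{sp}(Q-Q^*)\text{ for all }Q\}.$$
Clearly $\tau^\circ\le\tau$.

**Theorem 5.1 (Quadratic comparison).** *Fix a unichain model and a reward. Let $H,H'$ be the two operators in either order, and suppose $H$ is lazy. Then*
$$\tau^\circ(H)\le\Big\lceil\frac{510\,a}{1-a}\,\tau^\circ(H')^2\Big\rceil.$$
*For each $\eta<1$ and each order, there are models with $\tau^\circ(H')=O(n)$ and $\tau^\circ(H)=\Omega(n^2)$.*

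**Consequences for option Q-learning.** The mean-square bounds of Saha et al. (2026) contain the factor $J^4/(1-\gamma_J)^3$. By (2), this is at least $(\tau/2)^3$. On each model of Theorem 4.1, one of their two bounds is therefore exponential in $n$ for every choice of $J$.

Their drift argument, however, applies the contraction only to the current iterate and $Q^*$. It can therefore be run with $(J,\gamma)=(\tau^\circ,1/2)$. For fixed $\eta<1$, Theorem 5.1 gives $\tau^\circ=O(n^2)$ for both operators on both models, so the factor becomes polynomial. This consequence uses their convergence analysis as it stands. Our theorems do not depend on it.

## 6 DISCUSSIONS

Neither option Bellman operator dominates the other. Their contraction times can be exponentially far apart, while their lazy versions approach $Q^*$ in polynomially related times. This favours choosing rollout lengths and stepsizes from $\tau^\circ$.

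The clock in Theorem 4.1 is attached through very small transition probabilities. The theorem is thus a worst-case statement and does not describe typical benchmarks. We have not matched the constants in the exponents of Theorems 4.1 and 4.2. Finally, our lower bounds concern the operators, and they do not bound the sample complexity of arbitrary algorithms.

# APPENDIX

## OVERVIEW OF THE APPENDIX

Appendix A credits earlier work. Appendix B relates the operators to Markov chains. Appendix C proves Theorems 3.1 and 3.2, Appendix D proves Theorem 4.1, and Appendix E proves Theorems 4.2 and 5.1.

## A ADDITIONAL RELATED WORK

**Span contraction.** Multi-step contraction for unichain MDPs with self-loops is due to Federgruen et al. (1978); see also Puterman (1994, Section 8.5). The upper bound in Theorem 3.2(a) adapts their argument with growing reachable sets. Chen et al. (2026) treat lazy MDPs in which one state is reachable under every policy. They guarantee a contraction gap that is exponentially small in the hitting time of that state. Theorem 4.2 uses laziness in the same way but needs no such state.

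**Contraction towards a solution.** Schweitzer and Federgruen (1979) study contraction factors relative to the limit of value iteration. Zurek and Chen (2026) study the constant $\kappa$ of Appendix E for primitive actions. They bound it under multi-step contraction and combine it with Cominetti et al. (2014) to obtain a halving time of order $\kappa^2$. We use both steps. What we add is the transfer between the two option operators.

**Options as preconditioners.** Identity (1) is an average-reward form of the matrix splitting view of Bacon and Precup (2016).

**Constructions.** Avin et al. (2008) showed that time-varying kernels can slow a random walk exponentially. Balaji et al. (2019) use a common offset to express non-monotone computations through value iteration, and Lemma D.1 uses a similar offset.

We know of no earlier comparison between the contraction times of the two option operators.

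## B FROM OPERATORS TO MARKOV CHAINS

For a rule $d:\mathcal S\to\mathcal O$, put $(\Pi_dQ)(s)=Q(s,d(s))$ and
$$K_d=A+D\Pi_d=I+W(C+B\Pi_d-I).$$
We use the same notation for randomised rules. If $d$ is greedy for $Q$, then $HQ=Wr+K_dQ$.

For either operator, $K_dQ=Q$ is equivalent to $Q=\hat P\Pi_dQ$. These solutions correspond bijectively to the harmonic functions of $\Pi_d\hat P$. Hence the three chains in Remark 1 have equally many recurrent classes.

Rules $d_1,\dots,d_J$ define a chain whose $t$-th step uses $K_{d_t}$. We say that the chain *terminates at $s$ at time $t$* if this step is a $D$-move to $s$. It is then at $(s,d_t(s))$, whatever its past.

Let $\delta(K)$ be the largest total variation distance between two rows of $K$. This Dobrushin coefficient equals the operator seminorm of $K$ for the span, so it is submultiplicative. It equals one exactly when two rows have disjoint supports.

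**Lemma B.1.**

*(a) $\gamma_J\le\max_{d_1,\dots,d_J}\delta(K_{d_1}\cdots K_{d_J})$.*

*(b) If $d$ is the unique greedy rule for each of $Q,HQ,\dots,H^{J-1}Q$, then $\gamma_J\ge\delta(K_d^J)$. For every $d$, this holds for all $J$ with a suitable reward and a suitable $Q$.*

*(c) For every reward, $\gamma_J$ is at least its value for the zero reward. Moreover, $\gamma_J$ is lower semicontinuous in $(p,\beta)$, and the bound in (a) is continuous.*

*Proof.* (a) The vectors $Q$ for which $d_t$ is greedy for $H^{J-t}Q$, for $t=1,\dots,J$, form a polyhedron. On it, $H^J$ is affine with linear part $K_{d_1}\cdots K_{d_J}$. Finitely many such polyhedra cover the segment from $Q$ to $Q'$. Add the resulting bounds along the segment.

(b) Near $Q$, the map $H^J$ is affine with linear part $K_d^J$, which gives the inequality. Given $d$, take a small $Q$ whose unique greedy rule is $d$, and set $r=\frac12\mathbf 1-F(Q)$. Then $r\in[0,1]^{\mathcal X}$, and (1) gives $HQ=Q+\frac\eta2\mathbf 1$.

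(c) The zero-reward operator $H_0$ is positively homogeneous, and $\|H^JQ-H_0^JQ\|_\infty\le J$. Scaling $Q$ and $Q'$ to infinity proves the first claim. The other two hold because $A$, $D$ and $W$ depend continuously on the model under Assumption 1. ∎

## C PROOFS FOR CONTRACTION HORIZONS

### C.1 Upper bounds

Assume that the model is unichain. Fix $T\ge1$, rules $d_1,\dots,d_T$, and pairs $x,x'$ whose rows in $K_{d_1}\cdots K_{d_T}$ have disjoint supports. By Lemma B.1(a), a bound $T\le T_0$ implies $J^*\le T_0+1$.

Let $R_t$ be the support at time $t$ of the chain started at $x$. Put $U_0=\emptyset$ and
$$U_t=\{s: D(z,s)>0\text{ for some }z\in R_{t-1}\}.$$
Define $R'_t$ and $U'_t$ from $x'$ in the same way. The sets $U_T$ and $U'_T$ are disjoint, since a common state $s$ would put $(s,d_T(s))$ in both supports. For lazy operators, all these sets increase with $t$.

**Lazy inter-option operator.** Here $U_1=\mathrm{Term}(x)$, and $U_{t+1}$ contains $\mathrm{Term}(s,d_t(s))$ for each $s\in U_t$. If $U_{t+1}=U_t$, then $U_t$ is a trap. Therefore $|U_t|+|U'_t|$ increases strictly for $1\le t\le T$, and $T\le n-1$.

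If also $\hat P((s,o),s)>0$ for all pairs, a singleton $U_1$ is a trap. Then $|U_1|+|U'_1|\ge3$, and $T\le n-2$.

**Intra-option operator under positivity.** Since $\beta<1$, an option can continue wherever it can terminate. Thus $\mathrm{Term}(x)$ and $\mathrm{Term}(x')$ are traps, and they share a state $s$. Each of the two options can reach $s$ in at most $n-1$ steps without terminating on the way. After padding with self-loops, both chains can terminate at $s$ at time exactly $n-1$. Hence $T\le n-2$.

**Lazy intra-option operator.** One of $U_T,U'_T$ contains no trap, say $U_T$. Define the *arrival time* of a pair by $t(z)=\min\{t\le T:z\in R_t\}$, with $\min\emptyset=\infty$. We assign each time in $\{0,\dots,T\}$ to a pair with that arrival time. The assignment proceeds in rounds $i=0,1,\dots$, starting from $\theta_0=T$.

- If $U_{\theta_i}\ne\emptyset$, it is not a trap. Choose $s_i\in U_{\theta_i}$ with $\mathrm{Term}(s_i,o)\not\subseteq U_{\theta_i}$ for every $o$. Let $z_i=(s_i,o_i)$ have the smallest arrival time among the pairs at $s_i$.
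- If $U_{\theta_i}=\emptyset$, let $z_i=(s_i,o_i)=x$.

In both cases $t(z_i)\le\theta_i$. Also, there is a path of $C$-moves from $z_i$ to a pair that can terminate outside $U_{\theta_i}$ in one step. The last pair of this path has arrival time at least $\theta_i$. A pair with arrival time $t<T$ is followed by one with arrival time at most $t+1$. So every time in $[t(z_i),\theta_i]$ is the arrival time of a pair on the path. Assign these times to those pairs, which all have option $o_i$. Stop if $t(z_i)=0$, and otherwise set $\theta_{i+1}=t(z_i)-1$.

Suppose that option $o$ is first used in round $i$. Two kinds of states are unavailable to it.

First, $s_0,\dots,s_{i-1}$ are distinct elements of $U_T$, and every pair at one of them arrives after time $\theta_i$. No such pair is used in round $i$ or later.

Second, $\{s:\beta(s,o)>0\}$ is a trap, so it contains a state $u\notin U_T$. Suppose $1\le t(u,o)\le T$. Then $(u,o)$ is entered from some $z\in R_{T-1}$, either by terminating at $u$ or by continuing $o$ into $u$. In both cases $B(z,u)>0$, which contradicts $u\notin U_T$.

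Thus at most $n-1-i$ of the times $1,\dots,T$ are assigned to option $o$. Different options are first used in different rounds, so
$$T\le\sum_{i=0}^{k-1}(n-1-i)=kn-\frac{k(k+1)}2.$$

### C.2 Matching examples

By Lemma B.1(b), it suffices to exhibit one stationary rule in each case. Let $\mathcal S=\{1,\dots,n\}$.

**Parts (a) and (b).** All options are identical. From $s<n$ the next state is uniform on the set $\{1,s,s+1\}$, and $n$ is absorbing.

For (a), let $\beta=1/2$ at $1$ and $n$, and $\beta=1$ elsewhere. Then $\lambda<1$ and $s\in\mathrm{Term}(s,o)\subseteq\{1,\dots,s+1\}$. For (b), let $\beta=1/2$ everywhere.

In both cases every trap contains $n$. The chain started at state $1$ needs at least $n-1$ steps to reach $n$, and the chain started at $n$ stays there. Hence $J^*\ge n-1$.

**Part (c).** Put $j_0=n-\min\{m,n-1\}$. For $j_0\le j\le n-1$, option $o_j$ moves deterministically by
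$$s\mapsto s-1\quad(2\le s\le j),\qquad1\mapsto j+1,\qquad s\mapsto n\quad(s>j),$$
and it terminates exactly at the states larger than $j$. Any remaining options are copies of $o_{n-1}$. Finally, modify $o_{j_0}$ alone so that it moves from $n$ to $j_0$.

Every option started at $s<n$ terminates at a larger state, so every trap contains $n$. Take $d(j)=o_j$ for $j_0\le j<n$, and take $d(n)\ne o_{j_0}$. The pair $(n,d(n))$ is absorbing. Reaching it from $(n,o_{j_0})$ takes at least
$$1+\sum_{j=j_0}^{n-1}j=1+kn-\frac{k(k+1)}2$$
steps. This proves Theorem 3.2. ∎

### C.3 Proof of Theorem 3.1

Sufficiency was shown in C.1. If the model is not unichain, some $K_d$ has two recurrent classes, so $\delta(K_d^J)=1$ for all $J$. Lemma B.1(b) then proves necessity in (b).

For (a), start with the zero reward. Let $Q$ equal $0$ on the pairs $(s,d(s))$ and $-1$ elsewhere. Then $H_{\rm inter}^jQ=(I-\eta\Lambda)^jQ$, and by laziness $d$ is its unique greedy rule. Lemma B.1(b) and (c) give $\gamma_J=1$ for every reward and every $J$. ∎

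## D PROOF OF THE EXPONENTIAL SEPARATION

In this appendix $\mathcal O=\{+,-\}$, and constants may depend on $\eta$.

### D.1 Making a timetable greedy

**Lemma D.1 (Clock).** *Let $H$ be either operator of a model in which both options surely terminate on entering a state $s_0$. Fix $J$, a frequency $0<\omega\le\eta/4$ and real offsets $\varphi_s$, and suppose that*
$$d_t(s)=\operatorname{sign}\sin\big(\omega(t-\varphi_s)\big)\ne0\qquad(1\le t\le J,\ s\in\mathcal S).$$
*One can add $|\mathcal S|+4$ states, unreachable from $\mathcal S$, with the following properties.*

*(i) From each new state, each option terminates in one step. It does so at $s_0$ with probability at least $1/4$, and otherwise at a new state.*

*(ii) The extended model is a limit of zero-reward models along which $\liminf\gamma_J\ge\delta(K_{d_1}\cdots K_{d_J})$, where the kernels are those of the original model.*

*Proof.* **The desired orbit.** Put
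$$\mu=(1-\tfrac34\eta)e^{\mathrm i\omega},\qquad\nu=\frac{\mu-1+\eta}{\eta},\qquad\zeta_s=e^{\mathrm i(\pi/2-\omega(J-\varphi_s))},\qquad q(s,\pm)=\pm\zeta_s.$$
Then $|\nu|\le\frac14+\omega/\eta\le\frac12$. Define
$$u_j=\operatorname{Re}(\mu^jq)+g_j\mathbf 1,\qquad g_0=0,\qquad g_{j+1}=g_j+\eta\sum_s|\operatorname{Re}(\mu^j\zeta_s)|.$$
The unique greedy rule for $u_{J-t}$ is $d_t$, and $(Mu_j)(s)=|\operatorname{Re}(\mu^j\zeta_s)|+g_j$. Since $W\mathbf 1=\eta\mathbf 1$,
$$W^{-1}(u_{j+1}-u_j)-F(u_j)=\operatorname{Re}(\mu^j\psi)+\sum_s\big(1-B(\cdot,s)\big)|\operatorname{Re}(\mu^j\zeta_s)|,\tag{3}$$
where $\psi=(\mu-1)W^{-1}q+(I-C)q$. The new states will supply the right side of (3).

**The new states.** Add a state for each $z\in\{1,\mathrm i,-1,-\mathrm i\}$ and a state $\tilde s$ for each $s\in\mathcal S$. Set $\beta=1$ at all of them. Extend $q$ by $q(z,\pm)=z$ and $q(\tilde s,\pm)=\pm\zeta_s$.

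Every complex number $y$ equals $\sum_z\langle y\rangle_z\,z$, where $\langle y\rangle_z=\max\{0,\operatorname{Re}(y\bar z)\}$. These weights sum to at most $\sqrt2|y|$. From a new pair $x$, move to $z$ with probability $P_0(x,z)=\langle\nu q(x)\rangle_z$, and otherwise move to $s_0$. This gives (i).

On the new pairs put $v_j=\operatorname{Re}(\mu^jq)$. Then
$$(Mv_j)(z)=\operatorname{Re}(\mu^jz),\qquad(Mv_j)(\tilde s)=|\operatorname{Re}(\mu^j\zeta_s)|,\qquad v_{j+1}=(1-\eta)v_j+\eta P_0Mv_j.$$
For an old pair $x$, set $f(x,z)=\langle\psi(x)\rangle_z$ and $f(x,\tilde s)=1-B(x,s)$. The matrix $f$ is nonnegative, and the right side of (3) equals $fMv_j$.

**Coupling.** For small $\varepsilon>0$, replace the transition law of each old pair $x$ by
$$\big(1-\varepsilon(f\mathbf 1)(x)\big)\,p(\cdot\mid x)+\varepsilon f(x,\cdot).$$
No continuation move connects old and new pairs. So the perturbed $W$ is block diagonal. Its new block is $\eta I$, and its old block tends to the original $W$.

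Write a Q-function as $u$ on the old pairs and $v/\varepsilon$ on the new pairs. As $\varepsilon\to0$, the perturbed zero-reward operator converges in the coordinates $(u,v)$, locally uniformly, to
$$(u,v)\mapsto\big(u+W(F(u)+fMv),\ (1-\eta)v+\eta P_0Mv\big).$$
By (3), $(u_j,v_j)$ is an orbit of this map.

Put $K=K_{d_1}\cdots K_{d_J}$. Choose a small nonconstant $\xi$ with $\min\xi=0$ and $\mathrm{sp}(K\xi)=\delta(K)\,\mathrm{sp}(\xi)$. The greedy rules at the old states are unique. Hence the orbit from $(u_0+\xi,v_0)$ has first component $u_J+K\xi$ at time $J$.

For every $\varepsilon$, the two initial Q-functions are at span distance $\mathrm{sp}(\xi)$. After $J$ steps, their difference on the old pairs tends to $K\xi$. This proves (ii). ∎

### D.2 Keeping to the timetable

**Lemma D.2.** *Let $N\ge12$ be even. Suppose that states $i\in\mathbb Z_{2N}$, called hubs, lie in disjoint sets of states, called cells. Suppose that the chain started at $(i,\pm)$ stays in cell $i$ until its next termination. This termination is at hub $i+1$, after a time distributed as $T_\pm$. Let $h\in\mathbb N$ and $b>0$ satisfy*
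$$\mathbb Ee^{b(T_+-h)}\le1,\qquad\mathbb Ee^{b(h-T_-)}\le1,\qquad\mathbb Ee^{b(T_--h)}\le e^{2bh}.\tag{4}$$
*Put $\omega=2\pi/(Nh)$ and $d_t(i)=\operatorname{sign}\sin(\omega(t-ih-\frac12))$. Then*
$$\delta(K_{d_1}\cdots K_{d_J})\ge1-8(J+1)^2e^{-bh(N/4-2)}.$$

*Proof.* The sine never vanishes, because $Nh/2$ is an integer. Start the chain at hub $0$ or hub $N$. Let $Y_l$ be the time of its $l$-th termination minus $lh$, with $Y_0=0$. After that termination, the rule selects $+$ if $0<Y_l\le Nh/4$ and selects $-$ if $-Nh/4\le Y_l<0$. Sample independent copies of both durations in advance for each $l$.

Suppose that $Y$ first leaves $[-Nh/4,Nh/4]$ at an index $l$, and that it leaves upwards. Let $j<l$ be the last index with $Y_j\le0$. Then $Y_l-Y_j>Nh/4$. This difference consists of one increment of either type followed by increments of type $T_+-h$.

Fix $j$, $l$ and the type of the first increment. By (4) and Markov's inequality, the corresponding sum exceeds $Nh/4$ with probability at most $e^{2bh-bNh/4}$. Downward exits are treated in the same way, using $\mathbb Ee^{b(h-T_+)}\le e^{bh}$. A union bound shows that $|Y_l|\le Nh/4$ for all $l\le J+1$, except with probability at most $4(J+1)^2e^{-bh(N/4-2)}$.

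On this event, the number of terminations by time $J$ lies in
$$\mathcal I=\mathbb Z\cap(J/h-N/4-1,\ J/h+N/4].$$
The sets $\mathcal I$ and $N+\mathcal I$ are disjoint modulo $2N$. So the chains started at hubs $0$ and $N$ occupy disjoint sets of cells at time $J$, apart from their two exceptional events. ∎

**Lemma D.3.** *Fix $d_1,\dots,d_J$ and $\mathcal T\subseteq\{1,\dots,J\}$. Suppose that from every initial pair there is a stopping time $\sigma$ at which the chain terminates at hub $0$, with $\mathbb P(\sigma=t)\ge\alpha$ for all $t\in\mathcal T$. Then $\delta(K_{d_1}\cdots K_{d_J})\le1-\alpha|\mathcal T|$.*

*Proof.* Let $\nu_t$ be the law at time $J$ of the chain that is at $(0,d_t(0))$ at time $t$. By the Markov property, every row dominates $\alpha\sum_{t\in\mathcal T}\nu_t$. ∎

### D.3 The two rings

In both rings, options terminate exactly at the hubs. We extend each ring by Lemma D.1 with $s_0=0$, with $\varphi_i=ih+\frac12$ at the hubs, and with $\varphi_s=\frac12$ elsewhere. The condition $\omega\le\eta/4$ holds when the ring is large. The bounds for the fast operator cover the extended model and every sequence of rules.

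**Ring A: long corridors.** Take $N=12$ and a large integer $L$. Cell $i$ consists of hub $i$ and states $(i,1),\dots,(i,3L-1)$. Both options move from $(i,j)$ to $(i,j-1)$, where $(i,0)$ means hub $i+1$. From hub $i$, option $+$ moves to $(i,L-1)$ and option $-$ moves to $(i,3L-1)$. The extended model has $144L+4$ states.

*The intra-option chain is slow.* The times $T_+$ and $T_-$ are sums of $L$ and $3L$ independent geometric variables $\chi_j$ with mean $1/\eta$. Let $h_0=\lceil2/\eta\rceil$, which lies in $(1/\eta,3/\eta)$, and let $h=Lh_0$. For a small $b>0$ independent of $L$,
$$\mathbb Ee^{b(\chi_1-h_0)}\le1,\qquad\mathbb Ee^{b(h_0-\chi_1-\chi_2-\chi_3)}\le1.$$
Taking $L$-th powers gives the first two conditions in (4). The third follows from $\mathbb Ee^{bT_-}=(\mathbb Ee^{bT_+})^3\le e^{3bh}$. Lemma D.2 now gives $\delta\ge3/4$ at some $J=e^{\Omega(L)}$.

*The inter-option chain is fast.* At any pair it terminates with probability at least $\eta/(3L)$ per step. At a hub this probability is at most $\eta/L$. The first time $\sigma_0$ at hub $23$ has mean at most $73L/\eta$. Let $\sigma$ be the next termination time, at which the chain enters hub $0$. For the $L$ integers $t\in(146L/\eta,\ 146L/\eta+L]$, Markov's inequality gives
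$$\mathbb P(\sigma=t)\ge\frac12\cdot\frac{\eta}{3L}\Big(1-\frac\eta L\Big)^{147L/\eta}=\Omega(1/L).$$
Lemma D.3 and submultiplicativity give $\delta\le1/4$ after $O(L)$ steps.

**Ring B: rare delays.** Take $N$ large and even. Cell $i$ consists of hub $i$ and a waiting state $w_i$. From hub $i$, options $+$ and $-$ enter $w_i$ with probabilities $1/N$ and $3/N$ respectively, and otherwise move to hub $i+1$. From $w_i$, both options move to hub $i+1$ with probability $1/N$ and otherwise stay. Thus $\ell(i,+)=2$ and $\ell(i,-)=4$. The extended model has $8N+4$ states.

*The inter-option chain is slow.* The times $T_+$ and $T_-$ are geometric with means $2/\eta$ and $4/\eta$. The integer $h=\lceil3/\eta\rceil$ lies strictly between these means, and $\mathbb ET_--h<2h$. So (4) holds for a small $b>0$ independent of $N$. Lemma D.2 gives $\delta\ge3/4$ at some $J=e^{\Omega(N)}$.

*The intra-option chain is fast.* Let $\sigma_0$ be the first time at a waiting state. Its mean is at most $(N+4)/\eta$, so $\sigma_0\le4N/\eta$ with probability at least $1/2$. The stay at this state is geometric with parameter $\eta/N$. Let $\sigma$ be the first termination at hub $0$ after $\sigma_0$.

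After the stay, fewer than $2N$ direct moves lead to hub $0$. Generate the lazy steps with independent coins. Attach an independent uniform variable to each move, so that a waiting state can be entered only when this variable is at most $3/N$.

The coins allow the required moves within $4N/\eta$ steps with probability at least $1/2$. The attached variables all exceed $3/N$ with probability at least $(1-3/N)^{2N}$. Given the past at time $\sigma_0$, the coins, these variables and the length of the stay are independent. Therefore, for the $N$ integers $t\in(8N/\eta,\ 8N/\eta+N]$,
$$\mathbb P(\sigma=t)\ge\frac14\Big(1-\frac3N\Big)^{2N}\frac\eta N\Big(1-\frac\eta N\Big)^{9N/\eta}=\Omega(1/N).$$
Again $\delta\le1/4$ after $O(N)$ steps.

**Proof of Theorem 4.1.** Take the largest ring of each kind whose extension has at most $n$ states. By Lemma D.1(ii), arbitrarily close models have $\gamma_J>1/2$ for the slow operator with zero reward, where $J=e^{\Omega(n)}$.

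For the fast operator, the bound of Lemma B.1(a) after $O(n)$ steps stays below $1/2$ in all sufficiently close models. By Lemma B.1(c), both strict inequalities survive a further small perturbation that makes $p>0$ and $0<\beta<1$. The same lemma extends the lower bound to every reward. The upper bound does not involve the reward. ∎

## E PROOFS OF THE COMPARISON BOUNDS

Let $\kappa(H)$ be the least constant such that $\mathrm{sp}(Q-Q^*)\le\kappa(H)\,\mathrm{sp}(HQ-Q)$ for all $Q$.

### E.1 Transfer between the operators

**Lemma E.1.** *In a unichain model, for every reward,*
$$\kappa_{\rm intra}\le\kappa_{\rm inter}\le10\min\{\tau^\circ_{\rm inter},\tau^\circ_{\rm intra}\}.$$

*Proof.* By (1), $H_{\rm inter}Q-Q=\Lambda G(H_{\rm intra}Q-Q)$. Since $\Lambda G$ is stochastic, the first inequality follows.

For either operator and $J=\tau^\circ(H)<\infty$, the triangle inequality and nonexpansiveness give
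$$\mathrm{sp}(Q-Q^*)\le2\,\mathrm{sp}(H^JQ-Q)\le2J\,\mathrm{sp}(HQ-Q).\tag{5}$$
So $\kappa(H)\le2\tau^\circ(H)$. It remains to show that $\kappa_{\rm inter}\le10J$ when $J=\tau^\circ_{\rm intra}<\infty$.

Let $\ell_{\max}=\max\ell$ be attained by option $o$. For large $R$, take $Q=-R\ell$ on $\mathcal S\times\{o\}$ and $Q=0$ elsewhere. Then $MQ=0$, because $m\ge2$. Since $C\ell=\ell-\mathbf 1$, the vector $F(Q)$ is $R$ times the indicator of $\mathcal S\times\{o\}$. Letting $R\to\infty$ in (5) gives
$$\ell_{\max}\le2\eta J.\tag{6}$$

Now let $Q$ be arbitrary. Write $H_{\rm inter}Q-Q=\eta e$, and let $[g-\varepsilon,g+\varepsilon]$ be the smallest interval containing the entries of $e$. Define
$$Q^\pm=G\big(r-(g\mp\varepsilon)\mathbf 1+BMQ\big)=Q+\ell\cdot(e-g\pm\varepsilon),$$
where the product is coordinatewise. Then
$$Q-2\varepsilon\ell_{\max}\le Q^-\le Q\le Q^+\le Q+2\varepsilon\ell_{\max}.$$
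The definition also gives $r+F(Q^\pm)=(g\mp\varepsilon)\mathbf 1+B(MQ^\pm-MQ)$. Hence
$$H_{\rm intra}Q^+\ge Q^++\eta(g-\varepsilon),\qquad H_{\rm intra}Q^-\le Q^-+\eta(g+\varepsilon).$$
The operator is monotone and commutes with adding constants. Iterating these inequalities and comparing $Q$ with $Q^\pm$ yields
$$\|H_{\rm intra}^JQ-Q-\eta Jg\mathbf 1\|_\infty\le\varepsilon(\eta J+2\ell_{\max})\le5\eta J\varepsilon,$$
where the last step uses (6). By the first inequality in (5),
$$\mathrm{sp}(Q-Q^*)\le20\eta J\varepsilon=10J\,\mathrm{sp}(H_{\rm inter}Q-Q).\qquad∎$$

### E.2 Proof of Theorem 4.2

Put $\kappa=10t$, so that $J=4\kappa$.

**Step 1: stationary rules.** We claim that every randomised rule $\pi$ and every vector $e$ satisfy
$$\mathrm{sp}(e)\le\kappa\,\mathrm{sp}\big((K_\pi-I)e\big).\tag{7}$$
As $Q(s,\cdot)$ varies, the quantity $M(Q+e)(s)-MQ(s)$ attains both $\min_oe(s,o)$ and $\max_oe(s,o)$. By continuity it attains every value between them. So we can choose $Q$ with $M(Q+e)-MQ=\Pi_\pi e$.

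Scale $Q$ and $e$ by a small common factor, and take the reward $r=\frac12\mathbf 1-F(Q)$. For this reward $Q^*=Q$, and
$$H(Q+e)-(Q+e)=\tfrac\eta2\mathbf 1+(K_\pi-I)e.$$
Lemma E.1 gives (7). In particular, $K_\pi-I$ is injective, and hence bijective, on vectors modulo constants.

**Step 2: occupation measures.** Fix rules $d_1,\dots,d_J$. Let $\mu_j$ and $\mu'_j$ be the laws at time $j$ from two initial pairs, and set
$$\theta=(1-a)^{-J}\sum_x\min\{\mu_J(x),\mu'_J(x)\}.$$
Define the average occupation measure and the average flow into newly started options by
$$\alpha=\frac1J\sum_{j=0}^{J-1}\mu_j,\qquad\phi=\frac1J\sum_{j=1}^J\mu_{j-1}D\Pi_{d_j}.$$
Define $\alpha'$ and $\phi'$ likewise. Then $\alpha A+\phi-\alpha=(\mu_J-\mu_0)/J$. The state marginal $\phi(s)=\sum_o\phi(s,o)$ equals $(\alpha D)(s)$.

Laziness gives $\alpha\le(1-a)^{-J}\mu_J$ and $\alpha\le(1-a)^{-J}\mu_{J-1}$. Also $(\mu_{J-1}D)(s)\le\mu_J(s,d_J(s))$. The same bounds hold for the primed measures. Therefore
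$$\sum_x\min\{\alpha(x),\alpha'(x)\}\le\theta,\qquad\sum_s\min\{\phi(s),\phi'(s)\}\le\theta.\tag{8}$$

**Step 3: one rule for both measures.** Let $\pi(\cdot\mid s)$ be proportional to $\phi(s,\cdot)+\phi'(s,\cdot)$, and let it be arbitrary where this sum vanishes. At the other states,
$$\|\phi(s)\pi(\cdot\mid s)-\phi(s,\cdot)\|_1\le\frac{2\phi(s)\phi'(s)}{\phi(s)+\phi'(s)}\le2\min\{\phi(s),\phi'(s)\}.$$
It follows that $\|\alpha(K_\pi-I)\|_1\le2/J+2\theta$, and the same holds for $\alpha'$. Both of these signed measures have total mass zero.

By (8), some indicator function $f$ satisfies $(\alpha-\alpha')f\ge1-\theta$. By Step 1, there is an $e$ with $\mathrm{sp}(e)\le\kappa$ such that $(K_\pi-I)e-f$ is constant. Thus
$$1-\theta\le(\alpha-\alpha')(K_\pi-I)e\le\kappa\Big(\frac2J+2\theta\Big)=\frac12+\frac{J\theta}2.$$
So $\theta\ge1/(J+2)$. Lemma B.1(a) gives the bound on $\gamma_J$, and (2) gives the bound on $\tau$. ∎

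### E.3 Proof of Theorem 5.1

We use Theorem 1 of Cominetti et al. (2014). Let $T$ be a nonexpansive self-map of a convex set of diameter $\Delta$ in a normed space, and let $x_{j+1}=(1-a)x_j+aTx_j$. Then
$$\|Tx_J-x_J\|\le\frac{\Delta}{\sqrt{\pi Ja(1-a)}}.$$

Since $A\ge(1-a)I$, the map $T=I+(H-I)/a$ is monotone and commutes with adding constants. So it is nonexpansive for the span, and it fixes $Q^*$ modulo constants. Apply the cited bound on the ball around $Q^*$ of radius $\mathrm{sp}(Q-Q^*)$, in the space of vectors modulo constants. This gives
$$\mathrm{sp}(H^JQ-Q^*)\le2\kappa(H)\sqrt{\frac{a}{\pi J(1-a)}}\ \mathrm{sp}(Q-Q^*).$$
Hence $\tau^\circ(H)\le\lceil16a\,\kappa(H)^2/(\pi(1-a))\rceil$. Lemma E.1 and $1600/\pi<510$ give the stated bound.

For sharpness, take Rings A and B without clocks and with zero rewards. Replace option $-$ by a copy of option $+$. Both models are unichain with $Q^*=0$. The arguments of D.3 still give contraction time $O(n)$ for the fast operator.

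On Q-functions that do not depend on the option, the other operator is linear. Its kernel contains a closed lazy cycle, so it has the eigenvalue
$$1-\eta+\eta e^{2\pi\mathrm i/(24L)}\quad\text{(Ring A)},\qquad1-\tfrac\eta2+\tfrac\eta2e^{\pi\mathrm i/N}\quad\text{(Ring B)}.$$
This eigenvalue differs from one, so it remains an eigenvalue modulo constants. Its modulus is $1-O(n^{-2})$, and the $\tau^\circ$-th power of its modulus is at most $1/2$. Therefore $\tau^\circ=\Omega(n^2)$. ∎
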